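\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Algorithms for anomaly detection using inverse binomial sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard test for anomalies, the ADDE algorithm, evaluates the log-density of a new point under a Gaussian model fitted to $M$ training points in dimension $d$. Guo et al.\ [arXiv:2109.13820] estimated this number to additive error $\varepsilon$ in time $O[d^3\log(Md)\varepsilon^{-3}]$, using three nested layers of amplitude estimation. In this paper, we give a short elementary proof of their bound under the same assumptions. We toss a coin whose probability of heads is proportional to the variance of a feature, and wait for the first head. The waiting time gives unbiased estimates of both the reciprocal and the logarithm of the variance. The log-density thus becomes the mean of one random variable, and it suffices to take an average. This takes time $O[d^2\log(Md)\varepsilon^{-2}]$ and needs no quantum subroutine. One optional amplitude estimation makes the time nearly linear in $d/\varepsilon$. The same approach proves and improves their bound for anomaly detection based on kernel principal component analysis (ADKPCA).
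\end{abstract}

\maketitle

\section{Introduction}

The task of anomaly detection (AD) is to recognize data that differ markedly from a collection of normal examples, as in the screening of payments, network traffic or medical records \cite{Chandola}. The algorithm based on density estimation (ADDE) \cite{Markou} and the algorithm based on kernel principal component analysis (ADKPCA) \cite{Hoffmann} each assign a score to a new point. Computing either score exactly involves the whole training set.

Quantum machine learning looks for ways to avoid such costs \cite{Biamonte}. Its algorithms often assume fast random access to the data, and Tang showed that classical sampling with comparable access can sometimes achieve a similar saving \cite{Tang}.

Quantum algorithms for ADKPCA and ADDE were first proposed by Liu and Rebentrost \cite{Liu} and by Liang et al.\ \cite{Liang}, respectively. In 2021, Guo et al.\ \cite{Guo} pointed out errors in the latter and gave an ADDE algorithm with additive error $\varepsilon$ and time
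\begin{equation}\label{target}
O[d^3\log(Md)\varepsilon^{-3}],
\end{equation}
where $M$ is the number of training points and $d$ is their dimension. This bound is their main result. In 2025, Yu et al.\ \cite{Yu} treated the multivariate Gaussian model by measuring the mean and covariance entry by entry. Both works first approximate the parameters, and must then follow the errors through a logarithm and an inverse. The ADDE score can also be viewed as a nested expectation. After a Lipschitz extension of the score, multilevel Monte Carlo \cite{Giles} and its quantum version by Blanchet et al.\ \cite{Blanchet} give query counts quadratic and linear in $d/\varepsilon$, up to logarithms. These methods use a hierarchy of approximations with an error budget for each level.

In this paper, we prove Eq.~\eqref{target} without approximating any mean or variance. We write the score exactly in terms of the expectation of one random variable, which costs $O(1)$ queries on average and has variance $O(1)$. The proof uses only the geometric distribution and the inequalities of Chebyshev and Markov. Its tool is inverse binomial sampling, which goes back to Haldane \cite{Haldane} and DeGroot \cite{DeGroot}. The harmonic-sum estimator of $\ln p$ used below is known from that theory, and van Opheusden, Acerbi and Ma \cite{IBS} developed it for log-likelihoods of discrete simulators. Related estimators for other functions of a mean appear in Refs.~\cite{Moka,Chopin}. Our contribution is to apply it to a coin that encodes the variance, so that one waiting time supplies both nonlinear terms of the Gaussian score.

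Section~\ref{review} recalls the two scores. Section~\ref{adde} contains the ADDE algorithm and its analysis, and Sec.~\ref{kpca} treats ADKPCA. We conclude in Sec.~\ref{concl}. Appendix~\ref{appA} compares our proof with that of Guo et al., and Appendix~\ref{appB} discusses precision and constants.

\section{Review of ADDE and ADKPCA algorithms}\label{review}

Let $\bm{x}^1,\dots,\bm{x}^M\in\mathbb{R}^d$ be the training points and let $\bm{x}^0$ be the point to be tested. Feature $j$ has mean and variance
\begin{equation}
\mu_j=\frac1M\sum_{i=1}^M x_j^i,\qquad
\sigma_j^2=\frac1M\sum_{i=1}^M (x_j^i-\mu_j)^2 .
\end{equation}
We write $\bm{z}=\bm{x}^0-\bm{\mu}$.

\subsection{ADDE algorithm}

The features are modeled as independent Gaussians with these parameters. The point $\bm{x}^0$ is flagged when its log-density
\begin{equation}\label{score}
\ln P(\bm{x}^0)=-\frac12\sum_{j=1}^d\Big(\ln 2\pi+\ln\sigma_j^2+\frac{z_j^2}{\sigma_j^2}\Big)
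\end{equation}
falls below a chosen threshold. Direct evaluation takes $O(Md)$ operations.

\subsection{ADKPCA algorithm}

As in Ref.~\cite{Guo}, we use the linear kernel. For $M\ge2$, let $\Sigma=\frac1{M-1}\sum_{i=1}^M(\bm{x}^i-\bm{\mu})(\bm{x}^i-\bm{\mu})^T$. The score is the proximity measure
\begin{equation}
f(\bm{x}^0)=\bm{z}^T\bm{z}-\bm{z}^T\Sigma\bm{z},
\end{equation}
and large values indicate an anomaly.

\section{A simple ADDE algorithm}\label{adde}

We describe the algorithm in Sec.~\ref{alg} and prove Eq.~\eqref{target} in Sec.~\ref{analysis}. Section~\ref{quantum} gives a further quantum speedup, on which that proof does not depend.

\subsection{Algorithm}\label{alg}

We work in the model of Ref.~\cite{Guo}. The data are accessed through the oracles
\begin{equation}
\begin{aligned}
\bm{O_X}&:|i\rangle|j\rangle|0\rangle\mapsto|i\rangle|j\rangle|x_j^i\rangle,\\
\bm{O_x}&:|j\rangle|0\rangle\mapsto|j\rangle|x_j^0\rangle .
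\end{aligned}
\end{equation}
A query, or the generation of a uniform index, takes time $O(\log Md)$. Arithmetic on data words has unit cost; Appendix~\ref{appB} shows that Eq.~\eqref{target} also holds when it is charged bit by bit. Querying a basis state reads one entry, so a randomized algorithm is a special case of a quantum algorithm in this model.

We are given positive constants $D,T,\lambda$ such that, for all $1\le i\le M$ and $1\le j\le d$,
\begin{equation}\label{hyp}
|x_j^i-\mu_j|\le D,\qquad |z_j|\le T\sigma_j,\qquad \sigma_j^2\ge\lambda .
\end{equation}
These conditions are among those of Ref.~\cite{Guo}, which has the same constants $D,T$ and a constant $E=\max_j|\ln\sigma_j^2|$, so that $\lambda=e^{-E}$ will do. Put
\begin{equation}
\kappa=\frac{2D^2}{\lambda},\qquad B=1+\frac{(1+T)^2}{2}.
\end{equation}
A \emph{draw} from feature $j$ is the entry $x_j^i$ for a fresh uniform index $i\in\{1,\dots,M\}$.

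\medskip
\textbf{\textit{Step 1.}} \textit{Generate one sample $Z$.}

(1.1) Choose a feature $j$ uniformly at random.

(1.2) Take two draws $a,b$ and toss a coin that shows heads with probability $(a-b)^2/(4D^2)\le1$. Repeat with fresh draws until the first head. Let $N$ be the number of tosses.

(1.3) Take two more draws $u,v$, read $x_j^0$, and set
\begin{equation}\label{Z}
W=\frac{(x_j^0-u)(x_j^0-v)}{2D^2},\qquad
Z=NW-\sum_{k=1}^{N-1}\frac1k .
\end{equation}

\textbf{\textit{Step 2.}} \textit{Average.}

Let $\overline Z$ be the average of $n=\lceil10B^2\kappa^2d^2/\varepsilon^2\rceil$ independent samples, and output
\begin{equation}\label{out}
-\frac d2\big[\ln(4\pi D^2)+\overline Z\,\big].
\end{equation}
Abort if the total number of tosses exceeds $20\kappa n$.

\subsection{Complexity analysis}\label{analysis}

\begin{theorem}\label{main}
Assume Eq.~\eqref{hyp} and let $0<\varepsilon\le d$. The algorithm runs in time $O[d^2\log(Md)\varepsilon^{-2}]$ and, with probability at least $9/10$, returns $\ln P(\bm{x}^0)$ to additive error $\varepsilon$.
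\end{theorem}

\begin{proof}
We first analyze the algorithm without the abort rule.

(i). \emph{The output is unbiased.} Condition on $j$. Since $a,b$ are independent, $\EE(a-b)^2=2\sigma_j^2$. The tosses are therefore independent, with probability of heads
\begin{equation}
p=\frac{\sigma_j^2}{2D^2}\ge\frac1\kappa .
\end{equation}
Hence $\Pr[N>k]=(1-p)^k$, which gives
\begin{equation}
\EE N=\frac1p,\qquad
\EE\sum_{k=1}^{N-1}\frac1k=\sum_{k\ge1}\frac{(1-p)^k}{k}=-\ln p .
\end{equation}
Since $u,v,N$ are independent, $\EE[NW]=z_j^2/(2D^2p)=z_j^2/\sigma_j^2$. Thus
\begin{equation}
\EE[Z\mid j]=\frac{z_j^2}{\sigma_j^2}+\ln\sigma_j^2-\ln(2D^2).
\end{equation}
Averaging over $j$ and comparing with Eq.~\eqref{score}, we get
\begin{equation}\label{identity}
\ln P(\bm{x}^0)=-\frac d2\big[\ln(4\pi D^2)+\EE Z\big].
\end{equation}

(ii). \emph{The error is small.} Since $\sigma_j\le D$, both $|x_j^0-u|$ and $|x_j^0-v|$ are at most $(1+T)D$. So $|W|\le B-1$ and $|Z|\le BN$. As $\EE[N^2\mid j]=(2-p)/p^2\le2\kappa^2$, the output has variance at most
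\begin{equation}
\frac{d^2}{4}\cdot\frac{2B^2\kappa^2}{n}\le\frac{\varepsilon^2}{20}.
\end{equation}
By Chebyshev's inequality, its error exceeds $\varepsilon$ with probability at most $1/20$.

(iii). \emph{The cost is small.} The expected total number of tosses is at most $\kappa n$. By Markov's inequality, the abort rule is triggered with probability at most $1/20$, so the total failure probability is at most $1/10$. With that rule, every run uses $O(\kappa n)=O(d^2/\varepsilon^2)$ queries, random indices and arithmetic operations.
\end{proof}

Since $d^2/\varepsilon^2\le d^3/\varepsilon^3$, Theorem~\ref{main} implies Eq.~\eqref{target}. Nothing is lost by assuming $\varepsilon\le d$, because $\varepsilon=d$ already needs only $O(1)$ queries. In particular, the time is polylogarithmic in $M$ when $d,1/\varepsilon=O(\log M)$. This is the exponential speedup over direct evaluation stated in Ref.~\cite{Guo}. As usual, the median of $O(\log(1/\delta))$ runs has failure probability at most $\delta$.

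\subsection{Speedup by one amplitude estimation}\label{quantum}

We use the following result of Brassard et al.\ \cite[Theorem~12]{BHMT}. Let $A$ be a unitary circuit, and let $\alpha$ be the probability that a given qubit of $A|0\rangle$ reads $1$. For any integer $t\ge1$, amplitude estimation uses $A$ and $A^{-1}$ $O(t)$ times and, with probability at least $8/\pi^2$, returns $\alpha$ to within $2\pi\sqrt{\alpha(1-\alpha)}/t+\pi^2/t^2$.

This has a standard consequence \cite{Montanaro}. Suppose a randomized circuit of cost $S$ outputs $Y\in[-R,R]$. Run it reversibly, with its random choices in superposition, and rotate an extra qubit to read $1$ with probability $(1+Y/R)/2$. Taking $t=\lceil4\pi R/\eta\rceil$ gives $\EE Y$ to within $\eta$ in time
\begin{equation}\label{qmean}
O[S(1+R/\eta)].
\end{equation}

To apply this, let $L=\lceil\kappa\ln(B\kappa d/\varepsilon)\rceil$, and let $Z_L$ be given by Eq.~\eqref{Z} with $\min(N,L)$ in place of $N$. It needs only $L$ tosses, and $|Z_L|\le BL$. Each further toss changes $Z$ by at most $B$, so for every $j$,
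\begin{equation}
\EE\big[|Z-Z_L|\;\big|\;j\big]\le B\sum_{k\ge L}(1-p)^k\le B\kappa e^{-L/\kappa}\le\frac\varepsilon d .
\end{equation}
Estimate $\EE Z_L$ to within $\eta=\varepsilon/d$, and use the result in place of $\overline Z$ in Eq.~\eqref{out}. By Eq.~\eqref{identity}, the error is at most $\varepsilon$ with probability at least $8/\pi^2$. Equation~\eqref{qmean}, with $S=O(L\log Md)$ and $R=BL$, bounds the time by
\begin{equation}
O\big[d\log^2(2d/\varepsilon)\log(Md)\,\varepsilon^{-1}\big].
\end{equation}

\section{Application in ADKPCA algorithm}\label{kpca}

Guo et al.\ also estimate $f(\bm{x}^0)$, in time $O[d^6\log(Md)\varepsilon^{-3}]$, when $C=\max_{i,j}|x_j^i|$ and $C'=\max_j|z_j|$ are bounded by constants. We keep these assumptions and take $D=2C$. This score is a polynomial in the data, so no waiting time is needed.

\subsection{Algorithm}

\textbf{\textit{Step 1.}} \textit{Generate one sample $F$.}

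Choose training points $\bm a,\bm b,\bm u,\bm v$ and features $j,k$, all independently and uniformly. With $\bm y=\bm x^0-\bm u$, $\bm y'=\bm x^0-\bm v$, $\bm g=\bm a-\bm b$ and $c=M/(2M-2)\le1$, set
\begin{equation}
F=d\,y_jy'_j-c\,d^2\,y_jg_jg_ky'_k .
\end{equation}
Only coordinates $j$ and $k$ are read, so this takes $O(1)$ queries.

\textbf{\textit{Step 2.}} \textit{Average.}

Output the average of $\lceil10R^2/\varepsilon^2\rceil$ independent samples, where $R=(C'+D)^2(1+4D^2)d^2$.

\subsection{Complexity analysis}

(i). \emph{The output is unbiased.} Averaging $F$ over $j,k$ gives $\bm y^T\bm y'-c\,\bm y^T\bm g\bm g^T\bm y'$. The vectors $\bm y,\bm y',\bm g$ are independent, with $\EE\bm y=\EE\bm y'=\bm z$ and $c\,\EE[\bm g\bm g^T]=\Sigma$. Therefore $\EE F=f(\bm x^0)$.

(ii). \emph{The error and cost are small.} The entries of $\bm y,\bm y'$ are at most $C'+D$ in absolute value, and those of $\bm g$ at most $2D$. Hence $|F|\le R$, and Chebyshev's inequality gives error at most $\varepsilon$ with probability at least $9/10$. For $0<\varepsilon\le d^2$ the time is $O[d^4\log(Md)\varepsilon^{-2}]$, which implies the bound of Guo et al. Larger $\varepsilon$ needs only $O(1)$ queries. Applying Eq.~\eqref{qmean} to $F$ instead of averaging gives time $O[d^2\log(Md)\varepsilon^{-1}]$, with success probability at least $8/\pi^2$.

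\section{Conclusion}\label{concl}

We have derived the ADDE bound of Guo et al.\ from the single identity~\eqref{identity}, and their ADKPCA bound from a similar identity. The resulting algorithms are classical and have smaller exponents in both $d$ and $1/\varepsilon$. The logarithmic dependence on $M$ is therefore already available from random access to the data. Amplitude estimation contributes a further, nearly quadratic, saving over these sampling algorithms.

\appendix

\section{Guo et al.'s algorithm}\label{appA}

The algorithm of Ref.~\cite{Guo} has three layers. The first writes an estimate of $\mu_j$ into a register, in superposition over $j$. The second calls the first inside another amplitude estimation to write an estimate of $\sigma_j^2$. The third calls the second inside two more amplitude estimations, one for $\sum_jz_j^2/\sigma_j^2$ and one for $\sum_j\ln\sigma_j^2$. The analysis carries the error of the mean into the variance, and then carries both errors through the quotient and the logarithm. Each layer needs accuracy of order $\varepsilon/d$. The three costs multiply, which gives Eq.~\eqref{target}.

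None of these steps occurs in Sec.~\ref{analysis}. Using differences of draws removes the need to know $\mu_j$, and the waiting time handles the quotient and the logarithm exactly. Only the error of the final average remains.

One could also estimate every $\mu_j$ and $\sigma_j^2$ by classical sampling and substitute into Eq.~\eqref{score}. That route still needs the perturbation bounds and a safeguard against small estimated variances. It also makes at least $d$ queries, so it does not give Eq.~\eqref{target} when $\varepsilon$ is proportional to $d$.

\section{Analysis of precision and constants}\label{appB}

1. \emph{Precision.} Let $\ell=\log(2d/\varepsilon)$, and suppose the data are fixed-point words of $O(\ell)$ bits. This is the precision at which Ref.~\cite{Guo} counts arithmetic gates. Enlarge $D$ to a power of two. Then $W$ is computed exactly, and each coin is tossed exactly by comparison with a uniformly random word.

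Round each $1/k$ to within $\varepsilon/(20\kappa d)$. A completed run contains at most $20\kappa n$ such terms, so $\overline Z$ moves by at most $\varepsilon/d$. Evaluate the bracket in Eq.~\eqref{out} to within a further $\varepsilon/d$. Together these add at most $\varepsilon$ to the error, which we offset by halving $\varepsilon$ at the start. Each query is accompanied by $\mathrm{poly}(\ell)=O(d/\varepsilon)$ bit operations, so the total time remains within Eq.~\eqref{target}.

2. \emph{Constants.} The bound $|Z|\le BN$ was chosen for brevity. A sharper variance bound follows from
\begin{equation}
\EE[W^2\mid j]=p^2\Big(1+\frac{z_j^2}{\sigma_j^2}\Big)^2,\qquad
\Big(\sum_{k=1}^{N-1}\frac1k\Big)^2\le2N,
\end{equation}
where the inequality is Cauchy--Schwarz. These give $\EE Z^2\le4(1+T^2)^2+4\kappa$. The proof of Theorem~\ref{main} then works with $O(\kappa[\kappa+(1+T^2)^2]d^2/\varepsilon^2)$ queries and an absolute implied constant. The dependence on the smallest variance is $\lambda^{-2}$, the same as for the accuracies chosen in Ref.~\cite{Guo}.

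\end{document}
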